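# A SHORT CONVERGENCE PROOF FOR AN INEXACT ALTERNATING DIRECTION METHOD OF MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Lei, Shi and Vong studied an inexact alternating direction method of multipliers for complementarity problems whose matrix is a sum of two symmetric positive definite matrices and whose nonlinear term acts componentwise, with bounded nonnegative derivatives. They proved convergence under a positive definiteness condition involving the penalty parameter. We give a short, self-contained proof of their theorem. In suitable variables, one iteration is a fixed linear map followed by a nonexpansive map, and a single expansion of squares shows that the linear map has norm less than one. The same proof gives a linear rate and works under a weaker condition.

*2020 Mathematics Subject Classification.* 90C33, 65F10, 65K15.

*Key words and phrases.* Nonlinear complementarity problem, inexact alternating direction method, contraction mapping, linear convergence.

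## 1. Introduction.

Complementarity conditions describe many equilibrium models [6] and free boundary problems [4]. After discretization, a free boundary problem with a nonlinear source often becomes the nonlinear complementarity problem of finding $u\in\mathbb R^n$ such that

$$
u\ge 0,\qquad F(u):=Au+\phi(u)\ge 0,\qquad u^TF(u)=0. \tag{1}
$$

Throughout the paper we assume that

- $A=H+V$, where $H$ and $V$ are symmetric positive definite;
- $\phi(u)=(\phi_1(u_1),\dots,\phi_n(u_n))^T$, where each $\phi_i$ is differentiable and $0\le\phi_i'\le d$ on $\mathbb R$ for a constant $d$.

Problems of this type have been treated by modulus-based splitting methods [1, 12] and by the alternating direction method of multipliers (ADMM). Zhang, Zhang and Ye [13] designed an inexact ADMM for the linear case. He, Lei, Shi and Vong [7] extended it to (1), and three further variants were given in [8]. The main result of [7], Theorem 3.1 there, states that the method with penalty parameter $\rho$ converges if $\lambda_{\min}(A)>d$ and

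$$
S=\rho(A-dI)-H^2-V^2
$$

is positive definite.

The proof in [7] is the only one known to us. It compares the iterates with a solution of the optimality system and takes an inequality for the projection step from [13]. It then linearizes $\phi$ by mean value matrices and estimates the cross terms separately. This yields a decreasing energy, from which convergence can be deduced by summation.

We show instead that the iteration is a contraction. The point is to treat $\phi(u^k)$ as a separate variable, so that the only calculation needed is an exact identity for one fixed linear map. No solution or multiplier has to be known in advance, and the proof has no variational inequality, cross-term estimate or summation. Banach's fixed point theorem gives existence, convergence and a linear rate together.

Several ingredients come from earlier work. Our variables are suggested by the energy in [7, (14)]. Linear convergence of the exact Douglas–Rachford method goes back to Lions and Mercier [9], and Giselsson and Boyd [5] obtain it by composing a contraction with a nonexpansive map. The linear and nonlinear parts of ADMM are also separated in [10, 11]. Writing a complementary pair as the positive and negative parts of one vector is the basis of the modulus methods [1].

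Section 2 recalls the method, and Section 3 contains the proof. Section 4, which is not needed for the main theorem, applies the argument to commuting $H$ and $V$ and to two test problems of [7].

## 2. The method.

All norms are Euclidean. For a vector $z$, let $z_+=\max(z,0)$ and $z_-=\max(-z,0)$ componentwise, so that $z=z_+-z_-$ and $z_+^Tz_-=0$.

Fix $\beta,\mu>0$ and put $\rho=\beta\mu^2$. In [7], the method is derived from the program

$$
\min\ J(u):=\frac12u^TAu+\sum_{i=1}^n\int_0^{u_i}\phi_i(t)\,dt
\qquad\text{subject to}\quad \mu(w-u)=0,\quad w\ge0. \tag{2}
$$

The function $J$ is strictly convex with gradient $F$. If $u^*$ solves (1), then every $u\ge0$ other than $u^*$ satisfies

$$
J(u)-J(u^*)>F(u^*)^T(u-u^*)=F(u^*)^Tu\ge0 .
$$

Thus (1) has at most one solution $u^*$, and if it has one, then $(u^*,u^*)$ is the unique solution of (2).

**Algorithm 1: Inexact ADMM [7].** Choose any $u^0,w^0,\lambda^0\in\mathbb R^n$. For $k=0,1,\dots$, put $r^k=\mu\lambda^k+\rho w^k-\phi(u^k)$, solve

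$$
\begin{aligned}
(H+\rho I)u^{k+1/2}&=-Vu^k+r^k,\\
(V+\rho I)u^{k+1}&=-Hu^{k+1/2}+r^k,
\end{aligned} \tag{3}
$$

and set

$$
w^{k+1}=\Big(u^{k+1}-\frac{\lambda^k}{\beta\mu}\Big)_+,\qquad
\lambda^{k+1}=\lambda^k+\beta\mu\,(w^{k+1}-u^{k+1}). \tag{4}
$$

Write $p^k=\lambda^k/(\beta\mu)$. Multiplying the second equation of (3) by $H+\rho I$ and substituting the first gives

$$
(\rho^2I+\rho A+HV)\,u^{k+1}=\rho^2(w^k+p^k)+HVu^k-\rho\,\phi(u^k). \tag{5}
$$

The matrix on the left equals $(H+\rho I)(V+\rho I)$, so it is invertible. The updates (4) become

$$
w^{k+1}=(u^{k+1}-p^k)_+,\qquad p^{k+1}=(u^{k+1}-p^k)_-. \tag{6}
$$

## 3. Convergence analysis.

Define

$$
R=2\rho(A-dI)-(H-V)^2 .
$$

Since $R=2S+A^2$, the matrix $R$ is positive definite whenever $S$ is. The following theorem therefore contains [7, Theorem 3.1].

**Theorem 3.1.** *Let $H$ and $V$ be symmetric positive definite, and let $0\le\phi_i'\le d$ on $\mathbb R$ for all $i$. Suppose that $S$, or merely $R$, is positive definite. Then (1) has a unique solution $u^*$, and from any initial points the sequence $(u^k,w^k)$ of Algorithm 1 converges to the solution $(u^*,u^*)$ of (2). Moreover,*

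$$
\|u^k-u^*\|+\|w^k-u^*\|=O(q^k)
$$

*for some $q<1$ independent of the initial points.*

**Proof.** Dividing $H$, $V$, $A$, $\phi$ and $d$ by $\rho$, we may take $\rho=1$ in (5) and in $R$. This does not change the solutions of (1). A small increase of $d$ keeps $R$ positive definite, so we may also assume that $d=c^2$ with $c>0$.

For $\xi=(w,p,v,f)\in\mathbb R^{4n}$, let $x$ be the solution of

$$
(I+A+HV)\,x=w+p+Hv-cf. \tag{7}
$$

Define a linear map $L:\mathbb R^{4n}\to\mathbb R^{3n}$ and a map $N:\mathbb R^{3n}\to\mathbb R^{4n}$ by

$$
L\xi=(x-p,\ Vx,\ cx),\qquad N(z,y,s)=\big(z_+,\ z_-,\ y,\ \phi(s/c)/c\big).
$$

For $\xi^k=(w^k,\ p^k,\ Vu^k,\ \phi(u^k)/c)$, equation (5) says that $x=u^{k+1}$. Hence, by (6),

$$
\xi^{k+1}=N(L\xi^k).
$$

The map $N$ is nonexpansive, because $(a_+-b_+)^2+(a_--b_-)^2\le(a-b)^2$ for real $a,b$, and $\phi$ is Lipschitz with constant $c^2$.

To see that $\|L\|<1$, expand four squares and use (7):

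$$
\begin{aligned}
&\|w-x\|^2+\|p-x\|^2+\|v-Hx\|^2+\|f+cx\|^2\\
&\qquad=\|\xi\|^2-2x^T(w+p+Hv-cf)+2\|x\|^2+\|Hx\|^2+d\|x\|^2\\
&\qquad=\|\xi\|^2-2x^TAx-2(Hx)^TVx+\|Hx\|^2+d\|x\|^2 .
\end{aligned}
$$

Adding $\|Vx\|^2+d\|x\|^2$ to both sides and rearranging, we obtain

$$
\|\xi\|^2-\|L\xi\|^2=x^TRx+\|w-x\|^2+\|v-Hx\|^2+\|f+cx\|^2. \tag{8}
$$

The right side is positive unless $x=w=v=f=0$, and in that case (7) gives $p=0$ as well. Thus $\|L\xi\|<\|\xi\|$ for all $\xi\ne0$, and $q:=\|L\|<1$ by compactness of the unit sphere.

So $N\circ L$ is a contraction, and by Banach's fixed point theorem $\xi^k$ converges with error $O(q^k)$. As $V$ is invertible, $u^k,w^k,p^k$ converge at this rate to limits $u^*,w^*,p^*$. By (6), $w^*$ and $p^*$ are the positive and negative parts of $u^*-p^*$. They are therefore nonnegative and orthogonal, and $w^*=u^*$. The limit of (5) now reads $p^*=Au^*+\phi(u^*)$. Hence $u^*$ solves (1). By Section 2, it is the only solution, and $(u^*,u^*)$ solves (2). $\square$

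The hypothesis $\lambda_{\min}(A)>d$ of [7] need not be stated separately, since it follows from the positive definiteness of $R$.

## 4. Examples.

Theorem 3.1 does not require $H$ and $V$ to commute. When they do, as for the five-point scheme on a rectangle, the restriction on $\rho$ can be removed.

**Corollary 4.1.** *Let $H$ and $V$ be commuting symmetric positive definite matrices, and let $0\le\phi_i'\le d<\lambda_{\min}(A)$ on $\mathbb R$ for all $i$. Then the conclusions of Theorem 3.1 hold for all $\beta,\mu>0$.*

**Proof.** The matrix $HV$ is symmetric positive definite, so it has a symmetric positive definite square root $K$. Equations (5) and (6) are unchanged if we replace both $H$ and $V$ by $K$ and keep $A$ fixed. The proof of Theorem 3.1 starts from these equations and makes no further use of the relation $A=H+V$. It therefore applies with $R$ replaced by the positive definite matrix $2\rho(A-dI)$. $\square$

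For constant $\phi$ and commuting $H$ and $V$, equation (5) is an ADMM step with proximal matrix $HV/\rho$. That case belongs to the known theory of proximal and preconditioned splitting methods [2, 3].

**Example.** The first two test problems of [7] have $H=h^{-2}I\otimes T$ and $V=h^{-2}T\otimes I$, where $T=\operatorname{tridiag}(-1,2,-1)$ has order $m$ and $h=1/(m+1)$. These matrices commute, and

$$
\lambda_{\min}(A)=8h^{-2}\sin^2(\pi h/2)\ge8 .
$$

Up to additive constants, the nonlinear terms are $\log(1+e^t)$ and $t-\sin t$, so we may take $d=1$ and $d=2$, respectively. By Corollary 4.1, Algorithm 1 converges linearly for both problems, on every mesh and for all $\beta,\mu>0$. In comparison, testing $S$ on a common eigenvector for the largest eigenvalue of $H$ and $V$ shows that it can be positive definite only if $\rho>\lambda_{\max}(H)\ge2h^{-2}$.

The third test problem of [7] violates $\lambda_{\min}(A)>d$, as noted there. It is covered neither by the theorem of [7] nor by the results above.
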